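# Label Pruning with Arbitrarily Many Labels: A Short Proof of Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the label-pruning method of Dekel and Shamir for multiclass-multilabel classification. Their main theorem states that the risk of the pruned classifier concentrates around its mean at a rate that does not depend on the number of labels. The original proof divides the labels into three groups, treats each by a different argument, and balances three parameters. We give a short proof that treats all labels alike and has no parameters to tune. It uses a variance computation, the Cauchy–Schwarz inequality, and McDiarmid's inequality for the Hamming distance. It also proves more: with $m$ examples, the risk deviates from its mean by $t$ with probability at most $2\exp(-mt^4/72)$. This implies the original theorem with its exact constants, and improves the rate from $m^{-1/6}$ to $m^{-1/4}$.

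## 1 Introduction

A multiclass-multilabel classifier attaches to each instance a few labels out of $k$ candidates. When the candidates are created by users, as the categories of Wikipedia are, $k$ can be as large as the sample size $m$, and a typical label is seen only a few times.

For this regime, Dekel and Shamir [2, 3] proposed to improve a given classifier by *pruning*: count the true and false positives of each label on a fresh sample, and stop predicting the labels that appear harmful. Many of these decisions rest on too little data and are wrong. Their main theorem [2, Thm. 2] says that the total effect is nonetheless predictable, since the risk after pruning is close to its expectation regardless of $k$. A companion result [2, Thm. 3] bounds that expectation.

Concentration is not immediate, because replacing one example can reverse the decision on a frequent label and move the risk by a constant. The original proof handles this by sorting the labels into groups, according to the effect that pruning them has on the risk.

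We instead replace many examples at once. Sparsity limits the number of decisions that can be reversed. Each reversed decision concerns a label whose estimated effect was near zero, so its true effect is essentially the estimation error. The sum of the squared estimation errors is small on average, whatever the value of $k$. By Cauchy–Schwarz, rewriting a fraction $\rho$ of a typical sample therefore moves the risk by only $O(\sqrt{\rho})$. Samples with unusual risk are thus far from typical samples in Hamming distance, and this makes them exponentially rare.

We also prove the companion result, in a few lines, from the same variance computation. No lemma of [2] is assumed.

### Related Work

The setting, the method, Lemma 1, and the statements of Thm. 1, Eq. (4) and Thm. 3 are due to Dekel and Shamir [2], whose theorem numbering we keep. Theirs is the only earlier proof of Eq. (4) that we know. It forms three groups of labels using two thresholds. The first group is handled by McDiarmid's inequality, the second by Bernstein's inequality and a union bound, and the third by a deterministic estimate. The thresholds and a confidence level are then balanced. Of these steps, we retain only an application of McDiarmid's inequality, to a different function.

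McAllester and Ortiz [6] proved concentration for the error of histogram rules, which is essentially the case of one predicted label per instance and a symmetric loss. They use negative association to pass to independent sums, and obtain sub-Gaussian tails, which are sharper than ours in that case. Their setting does not cover examples that involve several arbitrarily dependent labels.

Two of our steps are classical. Charging a wrong sign to the estimation error is the usual analysis of plug-in classifiers [4, Thm. 2.2]. Applying McDiarmid's inequality to the distance from a set is a standard route to concentration in Hamming distance (see [8] and [5, Eq. (4.3)]). Extensions of that inequality to functions that behave well only on typical inputs, such as [1], are related in spirit, but we do not need them. Our contribution is the two-sample comparison in Lemma 3, and the observation that it suffices.

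## 2 Setting and Notation

Let $\mathcal{D}$ be a distribution over pairs $(\mathbf{x},\mathbf{y})\in\mathcal{X}\times\{0,1\}^k$. Fix a classifier $h:\mathcal{X}\to\{0,1\}^k$ that outputs at most $s$ labels per instance, where $s\ge1$. (In [2] the true label vectors are sparse as well. We will not need this.) For a fixed $\gamma\in(0,1)$, the loss of a prediction $\hat{\mathbf{y}}$ is

$$
\ell(\hat{\mathbf{y}},\mathbf{y})=\frac1s\sum_{j=1}^k\Big((1-\gamma)\,\mathbb{1}(\hat y_j=0,\,y_j=1)+\gamma\,\mathbb{1}(\hat y_j=1,\,y_j=0)\Big). \tag{1}
$$

A pruning rule $\varphi$ deletes a set of labels from the output of $h$. We write $R_0$ and $R_\varphi$ for the expected losses of $h$ and $\varphi\circ h$ under $\mathcal{D}$. We write $\hat R_0$ and $\hat R_\varphi$ for their average losses on a sample $S$ of $m$ independent draws from $\mathcal{D}$.

To each example we associate the vector $\mathbf{z}\in\mathbb{R}^k$ with coordinates

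$$
z_j=h(\mathbf{x})_j\,(y_j-\gamma).
$$

It has at most $s$ nonzero coordinates, each of absolute value at most $1$. Let $\mathbf{d}=\mathbb{E}[\mathbf{z}]$, and let $\hat{\mathbf{d}}$ be the average of $\mathbf{z}$ over $S$. The notation of [2] is

$$
p_{j,11}=(1-\gamma)\Pr(h(\mathbf{x})_j=1,\,y_j=1),\qquad p_{j,10}=\gamma\Pr(h(\mathbf{x})_j=1,\,y_j=0),
$$

with empirical versions $\hat p_{j,11},\hat p_{j,10}$. In these terms, $d_j=p_{j,11}-p_{j,10}$, $\hat d_j=\hat p_{j,11}-\hat p_{j,10}$, and $\mathbb{E}|z_j|=p_{j,11}+p_{j,10}$.

**Lemma 1.** *If $\varphi$ deletes the set of labels $P$, then*

$$
R_\varphi=R_0+\frac1s\sum_{j\in P}d_j,\qquad \hat R_\varphi=\hat R_0+\frac1s\sum_{j\in P}\hat d_j .
$$

*Proof.* Deleting label $j$ changes the $j$-th summand of Eq. (1) by $1-\gamma$ on a true positive, by $-\gamma$ on a false positive, and by $0$ otherwise. In each case the change is $z_j$. Sum over $P$ and average over $\mathcal{D}$ or $S$. □

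## 3 The Pruning Method

The method of [2] deletes label $j$ exactly when $\hat p_{j,11}<\hat p_{j,10}$, that is, when $\hat d_j<0$. From now on $\varphi$ denotes this rule. By Lemma 1, its risk is the following function of the sample:

$$
R_\varphi=R(S):=R_0+\frac1s\sum_{j=1}^k d_j\,\mathbb{1}(\hat d_j<0). \tag{2}
$$

The sample enters only through its vectors $\mathbf{z}$, which range over a finite set $\mathcal{Z}$. We therefore regard $S$ as a random element of the finite set $\mathcal{Z}^m$, on all of which Eq. (2) defines $R$.

## 4 Theoretical Analysis

We first recall why the empirical risk is of little help in studying $R_\varphi$.

**Theorem 1.** *We have $\mathbb{E}[R_\varphi-\hat R_\varphi]\ge\frac1s\sum_{j=1}^k d_j\Pr(\hat d_j<0)$.*

To see this, take expectations in Eq. (2), and note that $\hat R_\varphi\le\hat R_0$ and $\mathbb{E}[\hat R_0]=R_0$. As pointed out in [2], the right hand side can stay above a positive constant when $k$ is proportional to $m$. The main theorem therefore compares $R_\varphi$ with its own mean. We state it in a stronger form, followed by the original one.

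**Theorem 2.** *For every $m\ge1$ and $t>0$,*

$$
\Pr\big(|R_\varphi-\mathbb{E}[R_\varphi]|\ge t\big)\le 2\exp\left(-\frac{mt^4}{72}\right). \tag{3}
$$

*In particular, for every $\epsilon>0$,*

$$
\Pr\left(|R_\varphi-\mathbb{E}[R_\varphi]|>\frac{2m^{-1/6+\epsilon}}{\gamma(1-\gamma)}+m^{2/3}\exp(-m^{2\epsilon})\right)\le 2sm^{2/3}\exp(-m^{2\epsilon}). \tag{4}
$$

The proof is in Appendix A.1. Its central step bounds $|R(S)-R(S')|$ using the Hamming distance between the two samples and the estimation error $\|\hat{\mathbf{d}}-\mathbf{d}\|_2$ *of $S$ alone*. We may thus draw $S$ at random and let $S'$ be the nearest sample with unusual risk, however poor the estimates from $S'$ are. A second moment bound on the estimation error then suffices, and no tail bound for an individual label is needed.

It remains to locate the mean.

**Theorem 3.** *We have*

$$
R_0-\mathbb{E}[R_\varphi]\ \ge\ \frac1s\sum_{j:\,p_{j,10}\ge p_{j,11}}(p_{j,10}-p_{j,11})-\frac1s\sum_{j=1}^k\sqrt{\frac{p_{j,11}+p_{j,10}}{m}}. \tag{5}
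$$

*If the labels can be ordered so that $p_{j,11}+p_{j,10}=O(j^{-r})$ for some $r\ne2$, then the subtracted term is $O\big(\sqrt{k^{\max\{2-r,0\}}/m}\big)$.*

The proof is in Appendix A.2. The first term in Eq. (5) is the gain of the best possible pruning rule. Under the power-law assumption, Thms. 2 and 3 show that with probability at least $1-\delta$, the method falls short of this gain by at most

$$
O\left(\sqrt{\frac{k^{\max\{2-r,0\}}}{m}}\right)+\left(\frac{72\ln(2/\delta)}{m}\right)^{1/4}.
$$

For $r>1$ and fixed $\delta$, this tends to zero even when $k$ is proportional to $m$.

## 5 Conclusions

The concentration of the pruned risk comes from two consequences of sparsity: the vector $\mathbf{d}$ can be estimated in Euclidean norm at a rate free of $k$, and a few examples can reverse only a few decisions. Using these facts directly removes the grouping of labels, Bernstein's inequality, the union bound over labels, and the tuning of parameters. The resulting bound is free of $s$ and $\gamma$ as well as $k$. We do not claim that the power $t^4$ is optimal, and in the special case of [6] it is not.

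## A Technical Proofs

### A.1 Proof of Thm. 2

The only result we quote is McDiarmid's inequality [7]: if $S$ has $m$ independent entries, and changing one entry changes $f(S)$ by at most $1/m$, then $\Pr(f(S)\le\mathbb{E}[f(S)]-u)\le\exp(-2mu^2)$ for all $u\ge0$.

**Lemma 2.** *For each $j$ we have $\mathbb{E}[(\hat d_j-d_j)^2]\le\mathbb{E}|z_j|/m$. Consequently, $\mathbb{E}\|\hat{\mathbf{d}}-\mathbf{d}\|_2^2\le s/m$.*

*Proof.* By independence, $\mathbb{E}[(\hat d_j-d_j)^2]=\mathrm{Var}(z_j)/m$. Now use $z_j^2\le|z_j|$ and $\sum_j|z_j|\le s$. □

**Lemma 3.** *Suppose that $S,S'\in\mathcal{Z}^m$ differ in $\rho m$ entries, and let $\hat{\mathbf{d}}$ be the average of $S$. Then*

$$
|R(S)-R(S')|\le\sqrt{\frac{2\rho m}{s}}\;\|\hat{\mathbf{d}}-\mathbf{d}\|_2+2\rho .
$$

*Proof.* Let $\hat{\mathbf{d}}'$ be the average of $S'$. The vector $\hat{\mathbf{d}}-\hat{\mathbf{d}}'$ is a sum of $2\rho m$ vectors of the form $\pm\mathbf{z}/m$. Hence it has at most $2\rho ms$ nonzero coordinates, and its $\ell_1$ norm is at most $2\rho s$.

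Let $J$ be the set of labels for which exactly one of $\hat d_j,\hat d'_j$ is negative. For $j\in J$ we have $\hat d_j\ne\hat d_j'$ and $|\hat d_j|\le|\hat d_j-\hat d'_j|$. In particular, $|J|\le2\rho ms$. By Eq. (2), the triangle inequality and Cauchy–Schwarz,

$$
s\,|R(S)-R(S')|\le\sum_{j\in J}|d_j|\le\sum_{j\in J}|d_j-\hat d_j|+\sum_{j\in J}|\hat d_j-\hat d'_j|\le\sqrt{2\rho ms}\;\|\hat{\mathbf{d}}-\mathbf{d}\|_2+2\rho s. \qquad\square
$$

We now prove the theorem. Let $A=\{S'\in\mathcal{Z}^m: R(S')\ge\mathbb{E}[R_\varphi]+t\}$. To bound $\Pr(S\in A)$, we may assume that $A$ is nonempty. Let $\rho(S)$ be the least fraction of the entries of $S$ that must be changed to reach $A$, and let $\mu=\mathbb{E}[\rho(S)]\in[0,1]$. Lemma 3, applied to $S$ and a nearest $S'\in A$, gives

$$
\mathbb{E}[R_\varphi]+t-R(S)\le\sqrt{\frac{2\rho(S)\,m}{s}}\;\|\hat{\mathbf{d}}-\mathbf{d}\|_2+2\rho(S).
$$

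Take expectations. By Cauchy–Schwarz and Lemma 2,

$$
t\le\sqrt{\frac{2\mu m}{s}}\sqrt{\frac sm}+2\mu\le(\sqrt2+2)\sqrt{\mu}\le\sqrt{12\mu}.
$$

The function $\rho$ vanishes on $A$, and changes by at most $1/m$ when one entry of $S$ changes. McDiarmid's inequality with $u=\mu\ge t^2/12$ therefore gives

$$
\Pr(S\in A)\le\exp(-2m\mu^2)\le\exp(-mt^4/72).
$$

Lemma 3 holds equally for $-R$, so the same argument bounds the lower tail. This proves Eq. (3).

For Eq. (4), take $t=8m^{-1/6+\epsilon}$. Since $\gamma(1-\gamma)\le1/4$, the threshold in Eq. (4) exceeds $t$. Also, $mt^4/72\ge m^{1/3+4\epsilon}\ge m^{2\epsilon}$. By Eq. (3), the probability in Eq. (4) is at most $2\exp(-m^{2\epsilon})\le2sm^{2/3}\exp(-m^{2\epsilon})$. □

### A.2 Proof of Thm. 3

For every $j$,

$$
d_j\,\mathbb{1}(\hat d_j<0)-d_j\,\mathbb{1}(d_j<0)\le|\hat d_j-d_j|.
$$

Indeed, the left hand side vanishes unless exactly one of $d_j,\hat d_j$ is negative, and in that case it equals $|d_j|\le|\hat d_j-d_j|$. By Lemma 2 and Cauchy–Schwarz, the right hand side has expectation at most $\sqrt{(p_{j,11}+p_{j,10})/m}$. Summing over $j$ and using Eq. (2), we obtain

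$$
\mathbb{E}[R_\varphi]-R_0\le\frac1s\sum_{j:\,d_j\le0}d_j+\frac1s\sum_{j=1}^k\sqrt{\frac{p_{j,11}+p_{j,10}}{m}},
$$

which is Eq. (5). The last assertion follows because $\sum_{j=1}^k j^{-r/2}$ is $O(k^{1-r/2})$ for $r<2$, and is bounded for $r>2$. □
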